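# Perfect classification of censored functional data: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Hall (2013) found the asymptotic error rate of the quadratic discriminant trained on fragments of curves, and gave conditions under which that rate is zero. We prove their theorem without approximating any eigenfunction and without tracking rates of convergence. For a fixed number of components the discriminant is a continuous function of the means and covariances, and a diagonal argument applied to its sign lets the number of components diverge. The proof needs only second moments and gives an almost sure conclusion. An example shows that the original error formula must exclude curves at which the limiting discriminant is exactly zero.

**Keywords:** Diagonal argument, functional calculus, incomplete curves, perfect classification, quadratic discriminant.

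## 1 Introduction

When the data are curves, the error rate of a simple classifier can tend to zero as the training sample grows. Delaigle and Hall (2012) showed this for a linear classifier, and Berrendero et al. (2018) related the phenomenon to singularity of Gaussian measures. In their Theorem 1, Delaigle and Hall (2013), referred to below as DH, treated the quadratic discriminant. They allowed the populations to be non-Gaussian and to have different eigenfunctions, and each curve to be recorded on its own interval.

Later results concern other classifiers or narrower models. See for example Dai et al. (2017), who assume common eigenfunctions and independent scores; Kraus and Stefanucci (2019), who study linear classifiers for Gaussian fragments with a common covariance; and Wang et al. (2021), who obtain minimax rates for Gaussian populations with common eigenfunctions. The only proof that we know of the theorem of DH is the original one.

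That proof starts from the perturbation bounds of Hall and Hosseini-Nasab (2006). It links the number of components, the smallest retained eigenvalue and the estimation errors to powers of an auxiliary sequence. It then carries these bounds through the logarithms, reciprocals and squared scores that make up the discriminant. Uniformity in the number of components is argued separately for finite and infinite limits.

We make two simplifications. First, we write the sum of squared scores as a single quadratic form in $g(\widehat K)$, where $\widehat K$ is the empirical covariance and $g$ is a fixed continuous function. Its convergence follows from Weierstrass's theorem, so that the eigenfunction bound and the termwise estimates disappear. Second, we pass to a growing number of components using only the sign of the discriminant. A convergent sequence with a nonzero limit eventually has constant sign, so one application of the Borel–Cantelli lemma gives uniformity, with no auxiliary rates and no division into cases.

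The ingredients are classical. The closest argument is that of Berrendero et al. (2020, Lemma 3 and Theorem 2), who deduce from the strong law in Hilbert space that a ridge-regularised Mahalanobis distance is consistent, for complete curves and a fixed regularisation parameter. This use of the strong law goes back at least to Dauxois et al. (1982). Consistency of mean and covariance estimators from fragments was proved, under fourth moments, by Kraus (2015). Regularised inverses are written as functions of the empirical covariance operator by, for example, Cardot et al. (2007). Our diagonal selection is the one familiar from the proof of Egorov's theorem.

Section 2 describes the data and the classifier. Section 3 states the theorem and compares it with the formulation of DH. The conditions, the proof and the example are in the appendix.

## 2 Model and classifier

### 2.1 Data and notation

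For $k=0,1$, let $(X_{ki},\mathcal I_{ki})$, $i\ge1$, be independent and identically distributed pairs from population $\Pi_k$. Here $X_{ki}$ is a random function on $[0,1]$, recorded only on the compact interval $\mathcal I_{ki}$. The training sample from $\Pi_k$ consists of the first $n_k$ pairs, and $n=n_0+n_1$. A new pair $(X,\mathcal I)$, independent of the training data, is to be classified.

We write $P_k$ and $E_k$ for probability and expectation when the new pair comes from $\Pi_k$. These may be read conditionally on $\mathcal I$, as in the proof of DH, or with $\mathcal I$ random. Assumptions involving $\mathcal I$ are imposed at the given interval in the first case, and at almost every interval in the second. Our proof covers both readings.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mathcal I)$, and let $\|\cdot\|$ be the norm of $L^2(\mathcal I)$ or of $L^2(\mathcal I\times\mathcal I)$. We identify a kernel $K$ with its integral operator, whose operator norm satisfies $\|K\|_{\rm op}\le\|K\|$. The mean and covariance of $\Pi_k$ on $\mathcal I$ are $\mu_k$ and $K_k$. The operator $K_k$ has eigenvalues $\theta_{k1}\ge\theta_{k2}\ge\cdots$ and corresponding orthonormal eigenfunctions $\phi_{kj}$.

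### 2.2 Quadratic discriminant for fragments

Let $O_{ki}$ be the indicator function of $\mathcal I_{ki}$, and put $n_k(s,t)=\sum_{i\le n_k}O_{ki}(s)O_{ki}(t)$. The estimators of $\mu_k$ and $K_k$ are

$$
\begin{aligned}
\bar X_k(t)&=\frac1{n_k(t,t)}\sum_{i\le n_k}O_{ki}(t)X_{ki}(t),\\
\widehat K_k(s,t)&=\frac1{n_k(s,t)}\sum_{i\le n_k}O_{ki}(s)O_{ki}(t)\{X_{ki}(s)-\bar X_k(s)\}\{X_{ki}(t)-\bar X_k(t)\}.
\end{aligned}\tag{2.1}
$$

Given a threshold $\nu_0=\nu_0(n)\ge1$, the classifier uses the part $\mathcal I''$ of $\mathcal I$ on which both counts $n_k(s,t)$ reach $\nu_0$. In particular, $\mathcal I''=\mathcal I$ if they do so for all $s,t\in\mathcal I$.

Let $\hat\theta_{k1}\ge\hat\theta_{k2}\ge\cdots$ be the positive eigenvalues of $\widehat K_k$ on $\mathcal I''$, followed by zeros if there are only finitely many, and let $\hat\phi_{kj}$ be corresponding orthonormal eigenfunctions. We do not require $\widehat K_k$ to be nonnegative definite. With $m$ components, the discriminant is

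$$
T_n(m)=\sum_{k=0}^1(-1)^k\sum_{j=1}^m\left[\frac1{\hat\theta_{kj}}\Big\{\int_{\mathcal I''}(X-\bar X_k)\hat\phi_{kj}\Big\}^2+\log\hat\theta_{kj}\right].\tag{2.2}
$$

This is the statistic (5.1) of DH, with $m$ in place of their $j_0$. A negative value sends $X$ to $\Pi_0$ and a positive value sends it to $\Pi_1$. If $T_n(m)$ is zero or undefined, any rule based on the data may be used. We denote by $\mathcal C_n(m)$ the event that the assignment is correct.

## 3 Theoretical properties

### 3.1 Error rate and perfect classification

Suppose that $X$ comes from $\Pi_k$, and write $\ell=1-k$. For $r=0,1$, define

$$
V_{rkj}=\theta_{rj}^{-1/2}\langle X-\mu_k,\phi_{rj}\rangle,\qquad
\delta_{rj}=\theta_{rj}^{-1/2}\langle\mu_0-\mu_1,\phi_{rj}\rangle .
$$

Let $D_k(m)=Q_1(k,\ell\,|\,m)-Q_2(k,\ell\,|\,m)$, where

$$
\begin{aligned}
Q_1(k,\ell\,|\,m)&=\sum_{j\le m}\{V_{kkj}^2-V_{\ell kj}^2+\log(\theta_{kj}/\theta_{\ell j})\},\\
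Q_2(k,\ell\,|\,m)&=\sum_{j\le m}\{2(-1)^kV_{\ell kj}\delta_{\ell j}+\delta_{\ell j}^2\}.
\end{aligned}\tag{3.1}
$$

To specify how large $\nu_0$ may be, put

$$
p_k(\mathcal I)=P(\mathcal I_{k1}\supseteq\mathcal I\mid\mathcal I),\qquad
c(\mathcal I)=\min_{k=0,1}\Big\{p_k(\mathcal I)\liminf_{n\to\infty}n_k/n\Big\}.
$$

The conditions of the following theorem are listed in section A.1, and it is proved in section A.2.

**Theorem 1.** *Assume (A.1). Then $c(\mathcal I)>0$ for almost every $\mathcal I$. If $\limsup\nu_0/n<c(\mathcal I)$, there are nonrandom integers $j(n)\to\infty$ for which the following hold, for $k=0,1$.*

*(I) Suppose that (A.2) holds, with at least one of its two limits equal to $+\infty$. If $m=m(n)\le j(n)$ diverges, then $P_k\{\mathcal C_n(m)\}\to1$.*

*(II) With probability 1, uniformly in those $m\le j(n)$ for which $D_k(m)\ne0$,*

$$
P_k\{\mathcal C_n(m)\mid X,\mathcal I\}=P_k\{D_k(m)<0\mid X,\mathcal I\}+o(1).\tag{3.2}
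$$

*In particular, if no $D_k(m)$ has an atom at zero, then (3.2) holds uniformly in $1\le m\le j(n)$.*

*(III) With $P_k$-probability 1, for all sufficiently large $n$, the statistic $(-1)^kT_n(m)$ has the sign of $D_k(m)$ for every $m\le j(n)$ such that $D_k(m)\ne0$.*

The proof also shows that, uniformly in $1\le m\le j(n)$,

$$
P_k\{D_k(m)<0\}-o(1)\le P_k\{\mathcal C_n(m)\}\le P_k\{D_k(m)\le0\}+o(1).\tag{3.3}
$$

Thus, in the absence of atoms at zero, the error rate under prior probabilities $\pi_0,\pi_1$ is $\sum_k\pi_kP_k\{D_k(m)\ge0\}+o(1)$.

### 3.2 Comparison with the original statement

Parts (I) and (II) are the two parts of Theorem 1 of DH, subject to the corrections in Remarks 1 and 2. Part (III) is a stronger property from which both follow. The number $c(\mathcal I)$ makes explicit the small constant by which DH bound $\nu_0/n$; as in Step 1 of their proof, it depends on $\mathcal I$. If $\nu_0=o(n)$, the theorem applies with $\mathcal I$ random, and one sequence $j(n)$ serves for almost all intervals.

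**Remark 1.** The factor 2 in (3.1) is omitted from the definition of $Q_2$ in section 5.1 of DH. This is a misprint: the factor is present in Step 3 of their proof.

**Remark 2.** DH state (3.2) without excluding the event $D_k(m)=0$. Their condition (B.6)(g) asks that $Q_1$ and $Q_2$ each have a continuous distribution when the corresponding limit is finite, but this does not prevent $Q_1-Q_2$ from having an atom at zero. In section A.3 we give populations that satisfy all their conditions and for which the unrestricted formula is false, with or without the factor 2. Part (II) therefore cannot be proved exactly as printed. When the continuity condition is placed on $Q_1-Q_2$, Theorem 1 gives their formula in full. Part (I) needs no continuity condition.

## Appendix A: Technical arguments

### A.1 Conditions for Theorem 1

Our basic assumption is as follows.

> **(A.1)** For $k=0,1$:
>
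> (a) $n/n_k$ is bounded;
>
> (b) $E_k(\|X\|^2\mid\mathcal I)<\infty$;
>
> (c) $\theta_{k1}>\theta_{k2}>\cdots$, so that every $\theta_{kj}$ is positive;
>
> (d) the pair of interval endpoints has a density, and the support of its distribution is the same in both populations;
>
> (e) each curve is independent of the interval on which it is recorded.

These conditions follow, respectively, from (B.6)(a), (b), (d), (h) and (B.7) of DH. Their fourth moment bound is weakened to (b). Their bound (B.6)(c) on the ratios $\theta_{0j}/\theta_{1j}$ is not needed, and neither is divergence of $\nu_0$.

For part (I) only, we use their (B.6)(e) and (f):

> **(A.2)** As $m\to\infty$, each of $-Q_1(k,\ell\,|\,m)$ and $Q_2(k,\ell\,|\,m)$ converges in $P_k$-probability, either to a finite random variable or to $+\infty$.

### A.2 Proof of Theorem 1

We use two textbook facts about Hilbert spaces; see Hsing and Eubank (2015, Chapters 4 and 7).

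The first is the strong law of large numbers (Mourier, 1953): averages of independent and identically distributed elements of a separable Hilbert space, with integrable norm, converge almost surely to their mean.

The second is the spectral theorem: a compact self-adjoint operator $A$ on $L^2(\mathcal I)$ has an orthonormal basis of eigenfunctions, and the max–min value

$$
\sup_{\dim U=j}\ \min_{f\in U,\ \|f\|=1}\langle Af,f\rangle\tag{A.3}
$$

is its $j$th largest positive eigenvalue, or zero if it has fewer than $j$. For continuous $g$, the operator $g(A)$ is defined by applying $g$ to the eigenvalues. Hence $\|g(A)\|_{\rm op}\le\sup_{|t|\le R}|g(t)|$ whenever $\|A\|_{\rm op}\le R$.

*Step 1: The classifier eventually uses all of $\mathcal I$.* Let $S$ be the common support of the endpoint distributions. Let $M$ be the closed set of points $(a,b)\in S$ whose open quadrant $\{(a',b'):a'<a,\ b'>b\}$ misses $S$. Of two points on a line of slope $-1$, one lies in the quadrant of the other. So $M$ meets each such line at most once, and has Lebesgue measure zero. The quadrant of any point of $S\setminus M$ is an open set meeting $S$, and therefore has positive probability in both populations. With (A.1)(a) and (d), this gives $c(\mathcal I)>0$ for almost every $\mathcal I$.

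Hold $\mathcal I$ fixed until Step 4, and let $N_k$ count the indices $i\le n_k$ with $\mathcal I_{ki}\supseteq\mathcal I$. Then $n_k(s,t)\ge N_k$ on $\mathcal I\times\mathcal I$, and $N_k/n_k\to p_k(\mathcal I)>0$ almost surely. Since $\limsup\nu_0/n<c(\mathcal I)$, almost surely $\mathcal I''=\mathcal I$ for all large $n$.

*Step 2: The means and covariances converge.* Fix a population and suppress its index, except in $n_k$. On $\mathcal I$, put $Z_i=X_i-\mu$, $d=\bar X-\mu$ and

$$
W_i(s,t)=O_i(s)O_i(t)\{Z_i(s)Z_i(t)-K(s,t)\}.
$$

Substituting $X_i-\bar X=Z_i-d$ in (2.1), and using $n_k(s,t)\ge N$, we get

$$
\|d\|\le\frac1N\Big\|\sum_{i\le n_k}O_iZ_i\Big\|,\qquad
\|\widehat K-K\|\le\frac1N\Big\|\sum_{i\le n_k}W_i\Big\|+\frac{2\|d\|}N\sum_{i\le n_k}\|Z_i\|+\|d\|^2 .
$$

By (A.1)(b) and (e), $O_iZ_i$ and $W_i$ have integrable norms and zero means. As $n_k/N$ has a finite limit, the strong law gives $\|d\|\to0$ and then $\|\widehat K-K\|\to0$, almost surely.

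*Step 3: The discriminant converges for each $m$.* Work on the event of probability 1 given by Steps 1 and 2. Formula (A.3) gives Weyl's inequality $|\hat\theta_j-\theta_j|\le\|\widehat K-K\|$, so $\hat\theta_j\to\theta_j$ for each $j$.

Fix $m$, choose $\theta_{m+1}<u<v<\theta_m$, and let $g$ be a continuous function with $g(t)=0$ for $t\le u$ and $g(t)=1/t$ for $t\ge v$. For large $n$ we have $\hat\theta_{m+1}<u<v<\hat\theta_m$, and therefore

$$
\sum_{j\le m}\hat\theta_j^{-1}\langle X-\bar X,\hat\phi_j\rangle^2=\big\langle g(\widehat K)(X-\bar X),\,X-\bar X\big\rangle.\tag{A.4}
$$

Put $R=\|K\|+1$. For every polynomial $q$ we have $\|q(\widehat K)-q(K)\|_{\rm op}\to0$, whence

$$
\limsup_{n\to\infty}\|g(\widehat K)-g(K)\|_{\rm op}\le2\sup_{|t|\le R}|g(t)-q(t)|.
$$

By Weierstrass's theorem the right side can be made arbitrarily small. Thus (A.4) converges to

$$
\langle g(K)(X-\mu),X-\mu\rangle=\sum_{j\le m}\theta_j^{-1}\langle X-\mu,\phi_j\rangle^2 .
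$$

Apply this to both populations in (2.2). If $X$ comes from $\Pi_k$, then $\theta_{\ell j}^{-1/2}\langle X-\mu_\ell,\phi_{\ell j}\rangle=V_{\ell kj}+(-1)^k\delta_{\ell j}$, and so

$$
(-1)^kT_n(m)\to\sum_{j\le m}\Big[V_{kkj}^2-\{V_{\ell kj}+(-1)^k\delta_{\ell j}\}^2+\log\frac{\theta_{kj}}{\theta_{\ell j}}\Big]=D_k(m).\tag{A.5}
$$

*Step 4: Choice of $j(n)$.* By Fubini's theorem, (A.5) holds $P_k$-almost surely whether $\mathcal I$ is fixed or random. If $D_k(m)\ne0$, let $L_m$ be the last $n$ at which $(-1)^kT_n(m)$ is undefined or does not have the sign of $D_k(m)$. Put $L_m=0$ if there is no such $n$, or if $D_k(m)=0$. By (A.5), $L_m$ is almost surely finite. We can therefore choose integers $s_1<s_2<\cdots$ such that

$$
P_k(L_m\ge s_m)\le2^{-m}\qquad(k=0,1).
$$

Define $j(n)=\#\{m:s_m\le n\}$, which diverges. By the Borel–Cantelli lemma, almost surely only finitely many $m$ have $L_m\ge s_m$, and eventually $n$ exceeds those finitely many $L_m$. Every other $m\le j(n)$ satisfies $L_m<s_m\le n$. This proves (III).

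Let $\mathcal F_n$ be the event that the assertion in (III) fails at $n$. Then $1(\mathcal F_n)\to0$ almost surely and, for all $m\le j(n)$,

$$
1\{D_k(m)<0\}-1(\mathcal F_n)\le1\{\mathcal C_n(m)\}\le1\{D_k(m)\le0\}+1(\mathcal F_n).
$$

By bounded convergence, taking expectations given $(X,\mathcal I)$ yields (II), and taking expectations under $P_k$ yields (3.3).

Under the hypothesis of (I), one of the two terms of $-D_k(m)=-Q_1+Q_2$ tends to $+\infty$ in probability, and the other is bounded below in probability. Hence $P_k\{D_k(m)<0\}\to1$, and (I) follows from (3.3). ∎

### A.3 Example for Remark 2

This section is not used in the proof of Theorem 1.

In both populations let the endpoints be uniform on $[0,\frac13]\times[\frac23,1]$, independently of the curves, and take $n_0=n_1$. Define orthonormal functions by $e_j(t)=\sqrt6\sin\{j\pi(3t-1)\}$ on $[\frac13,\frac23]$, and $e_j=0$ elsewhere. Let $G,G_3,G_4,\ldots$ be independent standard normal variables. Toss an independent fair coin, and put

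$$
(x_1,x_2)=\begin{cases}(G,\ G)&\text{on heads},\\(2+2G,\ -G/2)&\text{on tails}.\end{cases}
$$

A curve from $\Pi_0$ is $x_1e_1+x_2e_2+\sum_{j\ge3}2^{-j}G_je_j$. A curve from $\Pi_1$ is defined in the same way, with $e_1$ and $e_2$ interchanged.

The variables $x_1$ and $x_2$ are uncorrelated, with means 1 and 0 and variances $\theta_1=7/2$ and $\theta_2=5/8$. On every $\mathcal I$, both populations therefore have the distinct eigenvalues $\theta_1,\theta_2,4^{-3},4^{-4},\ldots$, and their fourth moments are bounded. For either value of $k$,

$$
Q_1(k,\ell\,|\,1)=\frac{(x_1-1)^2-x_2^2}{\theta_1},\qquad Q_2(k,\ell\,|\,1)=\frac{1-2x_2}{\theta_1},
$$

and, for $2\le m\le\infty$,

$$
Q_1(k,\ell\,|\,m)=\Big(\frac1{\theta_1}-\frac1{\theta_2}\Big)\{(x_1-1)^2-x_2^2\},\qquad
Q_2(k,\ell\,|\,m)=\frac{1-2x_2}{\theta_1}+\frac{2x_1-1}{\theta_2}.
$$

On either side of the coin, each of these is a nonconstant polynomial in $G$, and so has a continuous distribution. Omitting the factor 2 replaces $Q_2$ by $\frac12Q_2$ plus a constant, which preserves continuity. Thus (B.6) and (B.7) of DH hold under either definition of $Q_2$.

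Let $\mathcal H=\{\langle X,e_1\rangle=\langle X,e_2\rangle<0\}$. Up to a null set, this is the event that the coin shows heads and $G<0$, and it has probability $1/4$. Given $\mathcal H$, the new curve has the same distribution in both populations. Hence, for every $n$,

$$
P_0\{\mathcal C_n(1)\mid\mathcal H\}+P_1\{\mathcal C_n(1)\mid\mathcal H\}=1.\tag{A.6}
$$

On $\mathcal H$ we have $D_k(1)=0$ for both $k$, or $D_k(1)=-G/\theta_1>0$ if the factor 2 is omitted. In either case the unrestricted form of (3.2) would make both terms in (A.6) tend to zero, a contradiction.

The example can be modified so that the eigenfunctions with positive eigenvalues span $L^2(\mathcal I)$. Attach to every curve two independent standard Brownian motions, running outwards from $\frac13$ and $\frac23$. A side of $\mathcal I$ of length $h$ contributes the eigenvalues $h^2/\{(j-\frac12)\pi\}^2$. These are less than $\theta_2$ and create no ties for almost every $\mathcal I$. The added eigenpairs are common to both populations, so $Q_1$, $Q_2$ and (A.6) are unchanged.
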